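# Power Self-Distillation Keeps Hidden Markov Models Small Only at Integer Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

Power self-distillation trains a student to imitate the power distribution $\pi_\alpha\propto\pi^\alpha$ of a base model $\pi$. Its guarantees require a student that can represent this distribution, at least approximately. We ask how much larger than the base model such a student must be, and answer the question for hidden Markov models (HMMs). For a base with $d$ states and an integer exponent, $d^\alpha$ states are known to suffice. We prove that at every non-integer exponent, $\exp(\Omega(d/\log^2 d))$ states can be necessary, even for total variation error $0.99$ at a polynomial horizon. The bound is optimal up to logarithmic factors in the exponent, and it holds for all decomposable probabilistic circuits. For a mixture of $d$ i.i.d. sources, we find the exact limiting error of the best student below this size. The obstruction can erase the teacher's entire true-reward gain under self-reward reinforcement learning. Negative weights reduce it but do not remove it: for the same base, the necessary and sufficient rank is $d^{\Theta(\log d/\log\log d)}$.

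## 1 Introduction

Sampling from the power distribution can improve the reasoning of a language model without training, at a high inference cost (Karan and Du, 2026). Tomihari and Sato (2026) observed that this distribution is the optimum of self-reward reinforcement learning (RL) with KL coefficient $\beta=1/(\alpha-1)$. They proposed to pay the sampling cost once, by distilling $\pi_\alpha$ into a student initialized from the base model.

This plan depends on whether the teacher fits in the student. Their sharpening guarantee (their Proposition 3) assumes that the student class contains $\pi_\alpha$, and their reward guarantee (their Proposition 5) subtracts the distance between student and teacher. The assumption is plausible, since the teacher contains no information beyond the base model. It also holds at every exponent for time-dependent $n$-gram models. We ask whether it survives when the base model has a hidden state.

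We show that the answer depends on whether $\alpha$ is an integer. A base sampler with $\log_2 d$ bits of memory has an exact student with $4\log_2 d$ bits at $\alpha=4$. At $\alpha=3.9$ or $\alpha=4.1$, even a rough approximation can require nearly $d$ bits. The base model that shows this secretly picks one letter of the alphabet and writes random text without it.

We make three contributions, and Table 1 collects the size bounds.

- We determine the limiting error of the best small student on one block of this model. It is zero exactly at integer exponents (Propositions 2 and 4).
- We prove a nearly optimal exponential lower bound at every non-integer exponent (Proposition 5), and show that smaller RL students can lose the whole reward gain (Corollary 1).
- We prove matching quasi-polynomial bounds for students with negative weights (Proposition 6).

**Table 1.** Student size for fixed $\alpha>1$, fixed total variation error in $(0,1)$, and horizon $d\lceil d\log d\rceil$.

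| Base and student | Integer $\alpha$ (known) | Non-integer $\alpha$ |
|---|---|---|
| Worst $d$-state HMM, HMM student | at most $d^\alpha$ | between $e^{\Omega(d/\log^2d)}$ and $e^{O(d\log d)}$ |
| Missing-letter model, signed student | at most $d^\alpha$ | $d^{\Theta(\log d/\log\log d)}$ |

## 2 Related work

**Distilling the power distribution.** Tomihari and Sato (2026) train on stored teacher samples. Baghaei Potraghloo et al. (2026) train on reweighted student samples, increasing $\alpha$ linearly from 1 to 4 early in training. Our bounds concern representation, so they apply to both objectives with unlimited data and computation.

**Powers of tractable models.** Integer powers of HMMs and of structured circuits are computed by running synchronized copies (Breitner and Skorski, 2017; Vergari et al., 2021). The closest earlier work is Vergari et al. (2021), who also show that exact real powers are tractable for deterministic circuits and #P-hard in general, using the exponent $-1$. Fractional entrywise powers of a rank-two matrix can have full rank (Jain, 2020), but this does not prevent approximation. Leland and Choi (2025) prove an exponential approximation lower bound for deterministic circuits. Our bounds are unconditional, allow error close to one, do not assume determinism, and hold at every non-integer $\alpha>1$.

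**Communication and sampling lower bounds.** Our problem resembles set disjointness under product distributions, which costs about $\sqrt d$ bits for two parties (Babai et al., 1986) and nearly $d$ bits for logarithmically many (Dershowitz et al., 2021). Ambainis et al. (2003) showed that quantum communication makes sampling disjoint sets much cheaper, as negative weights do here.

We borrow several techniques:

- decomposing a circuit into few products (Martens and Medabalimi, 2014);
- treating a high-entropy rectangle as if it fixed only a few coordinates (Göös et al., 2016), implemented by conditioning (Raghavendra and Tan, 2012);
- testing rank against a matrix of small spectral norm (Razborov, 2003);
- amplifying sampling error by repetition (Chattopadhyay et al., 2022).

The new ingredient is an obstruction based on Poisson convolution, which distinguishes integer from non-integer exponents.

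## 3 Preliminaries

**Notation.** We fix a prompt and omit it. A model is a distribution on $\mathcal V^T$, and $\pi_\alpha(y)=\pi(y)^\alpha/\sum_{y'}\pi(y')^\alpha$. The exponent $\alpha>1$ is fixed, constants may depend on it, and limits are taken as $d\to\infty$. Logarithms are natural. We write $(x)_j=x(x-1)\cdots(x-j+1)$, $\Delta\psi(i)=\psi(i+1)-\psi(i)$, and $\mathrm{TV}$ for total variation distance.

**Self-reward RL.** With $\alpha=1+1/\beta$, the objective of Tomihari and Sato (2026) is

$$J_\beta(q)=\mathbb E_q[\log\pi]-\beta D_{\rm KL}(q\|\pi)=-\beta D_{\rm KL}(q\|\pi_\alpha)+\text{const}.\tag{1}$$

**Definition 1 (Student classes).**

1. An *HMM with $N$ states* has the form $q(y)=\xi^\top M_1(y_1)\cdots M_T(y_T)\mathbf 1$. Here $\xi$ is a probability vector, the $M_t(a)$ are nonnegative $N\times N$ matrices, and each $\sum_aM_t(a)$ is row-stochastic.
2. A *circuit of size $s$* is a rooted acyclic graph with $s$ nodes. Each node is a distribution on a nonempty set of positions, its scope. A leaf has one position. A product node multiplies two children with disjoint scopes. A sum node takes a convex combination of children with equal scopes.
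3. The *rank* of a distribution $q$ is the largest rank, over $t$, of the matrix $q(y_{\le t},y_{>t})$ indexed by prefixes and suffixes.

HMMs with $N$ states describe every left-to-right randomized sampler that keeps $\log_2N$ bits between tokens, whatever it computes at each step. Such an HMM is a circuit of size at most $4TN^2$, with one leaf and one product node per transition. It also has rank at most $N$, and so does any matrix product of the same form with signed entries.

Conditioning on a prefix, or summing out a suffix, increases none of the three measures. For circuits, the affected leaves become constants, which are absorbed when the sum weights are renormalized from the bottom up.

## 4 Non-integer exponents require exponentially large students

We first record general upper bounds (Section 4.1). We then introduce the base model (Section 4.2) and show that it nearly attains the exponential one (Section 4.3).

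### 4.1 Students for an arbitrary HMM

**Proposition 1 (Copies and quantization).** *Let $\pi$ be an HMM with $d$ states.*

*(a) If $\alpha$ is an integer, $\pi_\alpha$ is an HMM with at most $d^\alpha$ states.*

*(b) For every $\alpha>1$ and $\epsilon>0$, some HMM with at most $(1+2\alpha T/\epsilon)^d$ states is within total variation $\epsilon$ of $\pi_\alpha$.*

Part (a) is the known construction, and part (b) is a routine covering argument. Appendix A.1 proves both.

### 4.2 A model that omits one letter

**Definition 2 (Missing-letter model).** Let $\mathcal V=\{1,\dots,d\}$ and $n=\lceil d\log d\rceil$. The block distribution $p$ picks a uniformly random letter and then emits $n$ independent uniform draws from the other letters. The base model is $\pi=p^{\otimes L}$, with horizon $T=Ln$.

This is an HMM with $d$ states. Let $K(y)$ count the letters absent from a block $y$, and let $u$ be uniform on $\mathcal V^n$. Each absent letter is an equally good explanation of $y$, so $p(y)\propto K(y)$. Therefore

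$$\pi_\alpha=p_\alpha^{\otimes L},\qquad p_\alpha(y)=u(y)\frac{K(y)^\alpha}{Z},\qquad Z=\mathbb E_uK^\alpha .$$

Under $u$, the count $K$ is asymptotically Poisson with mean one. Under $p_\alpha$, its law tends to

$$\nu_\alpha(i)=\frac{i^\alpha/i!}{\sum_{j\ge0} j^\alpha/j!}.$$

A small student can ban a few letters deliberately, after which a Poisson number of others will be absent by accident. The resulting laws lie in the convex set

$$\mathcal C=\{\rho*\mathrm{Poi}(1):\rho\text{ is a distribution on }\{0,1,2,\dots\}\},$$

where $*$ denotes convolution. Define

$$\varepsilon_\alpha=\inf_{\sigma\in\mathcal C}\mathrm{TV}(\nu_\alpha,\sigma).$$

**Proposition 2 (Poisson factors and integer exponents).** *We have $\varepsilon_\alpha=0$ if and only if $\alpha$ is an integer.*

For example, at $\alpha=3/2$ an exact match would require banning three letters with probability proportional to $3^{3/2}-3\cdot2^{3/2}+3<0$. Appendix A.2 gives the proof.

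### 4.3 The best error of a small student

The main step shows that no small circuit has a better strategy. It can avoid the accidental omissions only by collapsing onto a negligible set of strings.

**Proposition 3 (Small circuits keep a Poisson factor).** *For every $\eta>0$ there is $c>0$ such that the following holds for all large $d$. Every circuit $q$ on one block, of size at most $\exp(cd/\log^2d)$, is a sum $q'+q''$ of nonnegative measures with these properties.*

*(i) The measure $q''$ is supported on a set $F$ with $u(F)\le\exp(-2cd/\log d)$.*

*(ii) If $w$ is the total mass of $q'$, then $\sum_i|q'(K=i)-w\sigma(i)|\le\eta$ for some $\sigma\in\mathcal C$.*

Appendix A.3 proves this. It determines the optimal error over almost the whole range from polynomial to exponential size.

**Proposition 4 (Exact limiting error).** *Suppose $\log s_d/\log d\to\infty$ and $\log s_d=o(d/\log^2d)$. Then*

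$$\inf_q\mathrm{TV}(q,p_\alpha)\longrightarrow\varepsilon_\alpha,$$

*whether $q$ ranges over circuits of size at most $s_d$ or over HMMs with at most $s_d$ states.*

The error accumulates across blocks, even if the student makes its blocks dependent.

**Proposition 5 (Exponential lower bound).** *For every non-integer $\alpha>1$ there is $c>0$ such that the following holds for all large $d$ and all $L\ge1$. If $q$ is a circuit or HMM with at most $\exp(cd/\log^2d)$ nodes or states, then*

$$\mathrm{TV}(q,\pi_\alpha)\ge1-e^{-\varepsilon_\alpha^2L/8},\qquad \min\{D_{\rm KL}(\pi_\alpha\|q),\,D_{\rm KL}(q\|\pi_\alpha)\}\ge\frac{\varepsilon_\alpha^2L}{4}.$$

Appendix A.4 proves both statements. A constant number of blocks forces error $0.99$, so a horizon of $O(d\log d)$ is enough.

**Implication.** The optimum of Eq. (1) has polynomial-size HMM approximations for every HMM base if and only if $1/\beta$ is an integer. The cost is one of memory: this teacher is sampled exactly by storing the $d$ bits that record which letters have appeared in the current block.

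## 5 From student size to true reward and signed students

### 5.1 The teacher's gain need not transfer

A student far from the teacher might still obtain the teacher's reward. The next result gives a reward for which self-reward RL cannot do so. Write $\mathcal R(q)=\mathbb E_q[r^\star]$.

**Corollary 1 (Loss of the entire gain).** *Let $\alpha=1+1/\beta$ be non-integer and $L=d$. There are rewards $r^\star:\mathcal V^T\to\{0,1\}$ and a constant $c>0$ such that*

$$\mathcal R(\pi)\to0,\qquad \mathcal R(\pi_\alpha)\to1,\qquad \sup_q\mathcal R(q)\to0 .$$

*The supremum is over circuits of size at most $\exp(cd/\log^2d)$ with $J_\beta(q)\ge J_\beta(\pi)$.*

The last condition only asks that training not worsen the RL objective. Thus the approximation term in the transfer bound of Tomihari and Sato (2026) can reflect a real loss of the whole gain. Appendix A.5 gives the proof.

### 5.2 Negative weights give quasi-polynomial students

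Since the obstruction is a negative probability, one may try students with negative weights. Rank covers signed mixtures, weighted automata and tensor trains.

**Proposition 6 (Rank of the power teacher).** *Let $\alpha>1$ be non-integer and $L=d$. There are $c,C>0$ such that, for all large $d$:*

*(a) every distribution $q$ of rank at most $d^{c\log d/\log\log d}$ has $\mathrm{TV}(q,\pi_\alpha)\ge1-e^{-\sqrt d/2}$;*

*(b) some distribution $q$ of rank at most $d^{C\log d/\log\log d}$ has $\mathrm{TV}(q,\pi_\alpha)\le1/d$.*

Cancellation saves an exponential amount, but integers remain the only exponents with polynomial students. Appendix A.6 proves both parts.

## 6 Conclusion

For HMM bases, power self-distillation has polynomial-size students in the worst case exactly at integer exponents. At every other exponent, nonnegative students need $\exp(d^{1-o(1)})$ size and signed students need superpolynomial rank.

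**Limitations.** The bounds are worst-case and asymptotic. The error per block can be small, and the reward in Corollary 1 is built for the purpose. The results do not apply to transformers, which can reread their output. Logarithmic factors separate the exponents in Propositions 1 and 5, and we do not know whether Proposition 6(b) extends to every HMM base.

## A Proofs and background

### A.1 Proof of Proposition 1

(a) We have $\pi(y)^\alpha=(\xi^{\otimes\alpha})^\top\prod_tM_t(y_t)^{\otimes\alpha}\,\mathbf 1$. Set $h_T=\mathbf 1$ and $h_{t-1}=\sum_aM_t(a)^{\otimes\alpha}h_t$. At time $t$, discard the states on which $h_t$ vanishes. The transitions $(M_t(a)^{\otimes\alpha})_{ij}\,h_t(j)/h_{t-1}(i)$, with initial law proportional to $\xi^{\otimes\alpha}(i)h_0(i)$, define an HMM. It generates $\pi_\alpha$ by telescoping.

(b) Let $S_t$ consist of the functions $y_{>t}\mapsto v^\top M_{t+1}(y_{t+1})\cdots M_T(y_T)\mathbf 1$ with $v\ge0$ and $\ell_\alpha$ norm one. For $g\in S_t$, the function $g^\alpha$ is a distribution. The bound $|x^\alpha-z^\alpha|\le\alpha(x^{\alpha-1}+z^{\alpha-1})|x-z|$ and Hölder's inequality give

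$$\mathrm{TV}(g^\alpha,\tilde g^\alpha)\le\alpha\|g-\tilde g\|_\alpha\qquad(g,\tilde g\in S_t).$$

Since $S_t$ lies in the unit sphere of a normed space of dimension at most $d$, it contains a $\delta$-net of size at most $(1+2/\delta)^d$.

The student starts in state $\pi/\|\pi\|_\alpha$. In state $g$, it emits $a$ with probability $\|g(a,\cdot)\|_\alpha^\alpha$ and moves to the net point nearest to $g(a,\cdot)/\|g(a,\cdot)\|_\alpha$. By backward induction, its output from a state $g\in S_t$ is within $\alpha\delta(T-t)$ of $g^\alpha$. Take $\delta=\epsilon/(\alpha T)$. ∎

### A.2 Background and proof of Proposition 2

We use the method of moments: nonnegative integer variables whose factorial moments all tend to one converge to $\mathrm{Poi}(1)$ in total variation.

Let $u^{(j)}$ ban a uniformly random set of $j$ letters and emit $n$ uniform draws from the rest, so that $u^{(0)}=u$ and $u^{(1)}=p$. The probability $u^{(j)}(y)$ depends only on $K(y)$. For fixed $i$ and $j$,

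$$\mathbb E_{u^{(j)}}(K-j)_i=(d-j)_i\Big(1-\frac{i}{d-j}\Big)^n\longrightarrow1 .$$

Hence $K$ converges to $j+\mathrm{Poi}(1)$ under $u^{(j)}$. For every $i$ we also have $\mathbb E_u(K)_i\le d^ie^{-in/d}\le1$, and so

$$u(K\ge i)\le1/i!.\tag{2}$$

By dominated convergence, $Z$ has a positive finite limit and the law of $K$ under $p_\alpha$ tends to $\nu_\alpha$. Eq. (2) and Cauchy–Schwarz also give, for every set $F$,

$$p_\alpha(F)=O\big(\sqrt{u(F)}\big).\tag{3}$$

Let $\psi(x)=x^\alpha$. The mean value theorem for finite differences gives, for $j\ge0$,

$$\Delta^m\psi(j)=(\alpha)_m\,\zeta^{\alpha-m}\quad\text{for some }\zeta\in(j,j+m).\tag{4}$$

*Proof of Proposition 2.* For integer $\alpha$, write $i^\alpha=\sum_jS(\alpha,j)(i)_j$, where the Stirling numbers $S(\alpha,j)$ are nonnegative. Dividing by $i!$ shows that $\nu_\alpha=\rho*\mathrm{Poi}(1)$ with $\rho(j)\propto S(\alpha,j)$.

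For non-integer $\alpha$, put $m=\lceil\alpha\rceil+1$. Define $\phi(i)=(-1)^{m-i}/(m-i)!$ for $i\le m$ and $\phi(i)=0$ otherwise, so that $|\phi|\le1$. For any law $\sigma$, the mean $\mathbb E_\sigma\phi$ is the coefficient of $z^m$ in $e^{-z}\sum_i\sigma(i)z^i$. Hence

$$\mathbb E_{\rho*\mathrm{Poi}(1)}\phi=\frac{\rho(m)}{e}\ge0,\qquad \mathbb E_{\nu_\alpha}\phi=\frac{\Delta^m\psi(0)}{m!\sum_jj^\alpha/j!}=:-\gamma .\tag{5}$$

Exactly one factor of $(\alpha)_m$ is negative and none is zero, so $\gamma>0$ by Eq. (4). Therefore $\varepsilon_\alpha\ge\gamma/2>0$. ∎

### A.3 Proof of Proposition 3

We need two lemmas. The first splits a circuit into products over about $\log d$ groups of positions.

**Lemma 1 (Product decomposition).** *Let $k=\lfloor n/d\rfloor+1$. A circuit of size $s$ on $n$ positions is a mixture of at most $(s+1)^k$ distributions. Each is a product over its own partition of the positions into at most $k$ parts, all of size less than $2d$.*

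*Proof.* Sample from the root, following one random child at a sum node and both children at a product node. The visited nodes form a tree with one leaf per position.

Working upward, mark a node if at least $d$ of the leaves below it are not yet assigned, and assign those leaves to it. A node has at most two children in the tree, and each passes up fewer than $d$ unassigned leaves. So a marked node receives between $d$ and $2d-1$ leaves. Fewer than $d$ leaves remain at the end, and they form the last part if there are any.

The marked set $\mathcal M$ has at most $n/d$ nodes, so it takes at most $(s+1)^k$ values. Its scopes are distinct and are pairwise nested or disjoint. Thus $\mathcal M$ determines both the ancestry among its nodes and the partition.

Fix $\mathcal M$ and cut the tree at its nodes. A tree has marked set $\mathcal M$ exactly when each piece satisfies two conditions. The piece must end at the prescribed marked nodes and at leaves, and its count of unassigned leaves must reach $d$ only at its top node (nowhere, if the top is an unmarked root). Each condition concerns a single piece, and the probability of a tree is the product of the weights in its pieces. The pieces, and therefore the parts, are independent given $\mathcal M$. ∎

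The second lemma finds the Poisson factor in each product of high entropy.

**Lemma 2 (Intersections of high-entropy sets).** *For every $\eta>0$ there is $c_0>0$ with the following property. Let $d\ge1/c_0$, and let $\lambda_1,\dots,\lambda_k\in[e^{-2},1)$ satisfy $|d\prod_j\lambda_j-1|\le c_0$. Let $\mu$ be the law of $k$ subsets of $\mathcal V$ in which all memberships are independent and the $j$th set contains each letter with probability $\lambda_j$. If $A_1,\dots,A_k$ are independent random sets and*

$$D_{\rm KL}\big(\mathrm{law}(A_1,\dots,A_k)\,\|\,\mu\big)\le c_0d/k,$$

*then the law of $|\bigcap_jA_j|$ is within total variation $\eta$ of a member of $\mathcal C$.*

*Proof.* There are $r$ and $\theta>0$ such that any nonnegative integer variable whose first $r$ factorial moments are within $\theta$ of one is within $\eta/2$ of $\mathrm{Poi}(1)$. Otherwise a sequence of counterexamples would contradict the method of moments. We will choose $\tau>0$ in terms of $r,\theta$, and then $c_0$.

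*Revealing letters.* To reveal a letter is to observe its membership in all $k$ sets. Suppose that, given what has been revealed, the memberships of some set of at most $r$ unrevealed letters have KL divergence greater than $\tau^2/k$ from their law under $\mu$. Reveal the first such set in a fixed order, and repeat until none remains.

Consider the conditional divergence from $\mu$ of all unrevealed memberships. It is nonnegative, and by the chain rule each round lowers it by at least $\tau^2/k$ in expectation. The expected number of rounds is therefore at most $c_0d/\tau^2$. By Markov's inequality, more than $\tau d$ letters are revealed with probability at most $rc_0/\tau^3$. We take $c_0$ small enough that this is at most $\eta/2$.

*The remaining letters.* Condition on a final outcome with $d'\ge(1-\tau)d$ unrevealed letters. This event only specifies the memberships of the revealed letters, so the $A_j$ remain independent.

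Let $S$ be a set of $i\le r$ unrevealed letters, and let $\delta_j$ be the divergence of $A_j\cap S$ from its law under $\mu$. Independence and the stopping rule give $\sum_j\delta_j\le\tau^2/k$. By the Pinsker and Cauchy–Schwarz inequalities,

$$\sum_j\left|\frac{\mathbb P(S\subseteq A_j)}{\lambda_j^i}-1\right|\le e^{2r}\sum_j\sqrt{\delta_j}\le e^{2r}\tau .$$

Let $K_0$ count the unrevealed letters in $\bigcap_jA_j$. Multiplying over $j$ and summing over $S$ gives

$$\mathbb E(K_0)_i=(d')_i\Big(\prod_j\lambda_j\Big)^i(1+\chi),\qquad|\chi|\le\exp(e^{2r}\tau)-1 .$$

For small $\tau$ and then small $c_0$, this is within $\theta$ of one for every $i\le r$. The revealed letters add a fixed integer to $K_0$, so the conditional law of the intersection size is within $\eta/2$ of a member of $\mathcal C$. Average over outcomes and use the convexity of $\mathcal C$. ∎

*Proof of Proposition 3.* Take $c_0$ from Lemma 2 with error $\eta/4$. Set $c=c_0/16$ and $\Lambda=4cd/\log d$, and apply Lemma 1, in which $k\le\log d+2$.

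*Slicing.* In a product component, let $f_j\le d^{2d}$ be the density of the $j$th factor with respect to the uniform law. Its level $h_j=\max\{0,\lceil\log f_j\rceil\}$ takes at most $d^2$ values for large $d$. A *slice* is the restriction of a component to a fixed vector of levels.

A slice is a product measure with density at most $e^{\sum h_j}$. By Markov's inequality in each factor, its support has $u$-measure at most $e^{k-\sum h_j}$. The number $M$ of slices satisfies

$$\log M+k\le k\big(\log(s+1)+2\log d+1\big)\le\Lambda/2$$

for large $d$.

Let $q''$ collect the slices with $\sum h_j>\Lambda$, with their mixture weights, and let $F$ be the union of their supports. Then $u(F)\le Me^{k-\Lambda}\le e^{-\Lambda/2}$, which proves (i).

The other slices form $q'$. Those of mass below $e^{-\Lambda}$ contribute at most $e^{-\Lambda/2}$ in total. Each remaining slice, once normalized, is a product distribution with density at most $e^{2\Lambda}$.

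*Passing to sets.* Fix such a slice. Let $n_j<2d$ be the size of its $j$th part, and let $A_j$ be the set of letters absent from that part. The $A_j$ are independent and $K=|\bigcap_jA_j|$. Put $\lambda_j=e^{-n_j/d}\in[e^{-2},1)$, so that $d\prod_j\lambda_j=de^{-n/d}\to1$.

A uniform string of length $\mathrm{Poi}(n_j)$ omits letters independently with probability $\lambda_j$. By Stirling's bound, its length equals $n_j$ with probability at least $1/(e\sqrt{n_j})$. Hence the law of $(A_j)_j$ under $u$ has density at most $(e\sqrt{2d})^k$ with respect to $\mu$. Under the slice, its divergence from $\mu$ is therefore at most

$$2\Lambda+k\log(e\sqrt{2d})\le3\Lambda\le c_0d/k .$$

Lemma 2 applies, since having fewer than $k$ parts only weakens its hypothesis. Summing over slices proves (ii), with error at most $\eta/2+2e^{-\Lambda/2}\le\eta$. ∎

### A.4 Proofs of Propositions 4 and 5

*Proof of Proposition 4.* Fix $\eta>0$ and let $q$ be as in Proposition 3. Since $q=q'$ outside $F$,

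$$1-\mathrm{TV}(q,p_\alpha)=\sum_y\min\{q(y),p_\alpha(y)\}\le p_\alpha(F)+\sum_i\min\{q'(K=i),p_\alpha(K=i)\}.$$

By Eq. (3) and property (ii), the right side is at most $\sum_i\min\{\sigma(i),\nu_\alpha(i)\}+\eta+o(1)$. Thus, uniformly over these circuits,

$$\mathrm{TV}(q,p_\alpha)\ge\varepsilon_\alpha-\eta-o(1).\tag{6}$$

Since $\eta$ is arbitrary, this gives the lower bound for circuits. It also covers HMMs, which are circuits of size at most $4ns_d^2$.

For the upper bound, choose $\rho$ supported on a finite set $\{0,\dots,j_0\}$ with $\mathrm{TV}(\rho*\mathrm{Poi}(1),\nu_\alpha)\le\varepsilon_\alpha+\eta$. The student $q=\sum_j\rho(j)u^{(j)}$ is a mixture of at most $(d+1)^{j_0}$ i.i.d. sources, so it has polynomial size in both classes. Both $q(y)$ and $p_\alpha(y)$ depend only on $K(y)$. Their distance therefore equals the distance between their laws of $K$, whose limit is at most $\varepsilon_\alpha+\eta$. ∎

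**Lemma 3 (Repetition).** *Suppose that under $q$, the law of each block given any earlier blocks is at total variation at least $\epsilon$ from $p_\alpha$. Then $\mathrm{TV}(q,\pi_\alpha)\ge1-e^{-\epsilon^2L/2}$, and both KL divergences are at least $\epsilon^2L$.*

*Proof.* The affinity $\mathrm{BC}(P,Q)=\sum\sqrt{PQ}$ satisfies the standard inequalities $1-\mathrm{TV}\le\mathrm{BC}\le\sqrt{1-\mathrm{TV}^2}$ and $D_{\rm KL}\ge-2\log\mathrm{BC}$. Summing out the blocks from last to first gives $\mathrm{BC}(q,p_\alpha^{\otimes L})\le(1-\epsilon^2)^{L/2}$. ∎

*Proof of Proposition 5.* Each conditional block law is a circuit or HMM no larger than $q$. For small enough $c$, Eq. (6) with $\eta=\varepsilon_\alpha/4$ places it at distance at least $\varepsilon_\alpha/2$ from $p_\alpha$. Apply Lemma 3. ∎

### A.5 Proof of Corollary 1

Take $\phi$ and $\gamma$ from Eq. (5), and let $K_\ell$ be the count in block $\ell$. Define

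$$r^\star(y)=\mathbf 1\Big\{\frac1L\sum_\ell\phi(K_\ell)\le-\frac\gamma2\Big\}.$$

Under $p$, the mean of $\phi(K)$ tends to zero, by Eq. (5) with $\rho$ concentrated at one. Under $p_\alpha$ it tends to $-\gamma$. Hoeffding's inequality gives the first two limits.

Now suppose $J_\beta(q)\ge J_\beta(\pi)$. On the support of $p$ we have $p/p_\alpha\le Z/\mathbb E_uK=O(1)$, so Eq. (1) gives

$$D_{\rm KL}(q\|\pi_\alpha)\le D_{\rm KL}(\pi\|\pi_\alpha)=O(L).$$

Let $q_\ell$ be the law of block $\ell$ given the earlier blocks. Since $p_\alpha/u\le d^\alpha/Z$, the chain rule gives

$$\sum_\ell\mathbb E_qD_{\rm KL}(q_\ell\|u)=D_{\rm KL}(q\|u^{\otimes L})=O(L\log d).$$

Apply Proposition 3 to $q_\ell$ with $\eta=\gamma/4$, and call the exceptional set $F_\ell$. Eq. (5) and the data-processing inequality yield

$$\mathbb E_{q_\ell}\phi(K)\ge-\frac\gamma4-q_\ell(F_\ell),\qquad q_\ell(F_\ell)\le\frac{D_{\rm KL}(q_\ell\|u)+\log2}{2cd/\log d}.$$

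The average of the $q_\ell(F_\ell)$ has expectation $O(\log^2d/d)$. So the average conditional mean of $\phi(K_\ell)$ is at least $-\gamma/3$ with probability tending to one. By Azuma's inequality, the empirical average is less than $\gamma/6$ away from it with probability tending to one. Both estimates are uniform in $q$, which proves the third limit. ∎

### A.6 Proof of Proposition 6

**Lemma 4 (Rank of one block).** *For non-integer $\alpha$ there is $C_1$ such that the following holds for large $d$. If $m$ is an integer with $\alpha<m\le\log d$, then every block distribution $q$ of rank at most $d^{m/16}$ has $\mathrm{TV}(q,p_\alpha)\ge(\log d)^{-C_1m}$.*

*Proof.* Let $\epsilon=\mathrm{TV}(q,p_\alpha)$. Write $X\preceq Y$ if $X\le(\log d)^{Cm}Y$ for a constant $C$ depending only on $\alpha$.

*Reduction to two sets.* Let $A$ and $B$ be the sets of letters absent from the two halves of the block, so that $K=|A\cap B|$. Under $u$ they are independent, and uniform given their sizes. Each size has mean $(1+o(1))\sqrt d$, and its variance is at most its mean because omissions are negatively correlated. So both sizes lie in $[\sqrt d/2,2\sqrt d]$ with probability at least $1/2$.

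Let $Q(A,B)$ be the ratio of the probabilities of $(A,B)$ under $q$ and under $u$, and let $P=K^\alpha/Z$. Summing and rescaling rows and columns does not increase rank, so $Q$ has rank at most $d^{m/16}$. Since $\mathbb E_u|Q-P|\le2\epsilon$, there are sizes $a,b$ in the above interval conditional on which

$$\mathbb E|Q-P|\le4\epsilon .$$

All expectations and norms below use independent uniform sets of these sizes. We have $\mathbb E(K)_i\le(ab/d)^i\le4^i$, and hence $\mathbb Ee^K\le e^7$. It follows that

$$\|Q\|_1=O(1),\qquad\|(K+4)^{2m}\|_2\preceq1,\qquad\mathbb P(K>m\log d)\le e^7d^{-m}.$$

*A test matrix.* Let $I=(i_1,i_1',\dots,i_m,i_m')$ be a uniform tuple of distinct letters, and put

$$h_I(A)=\prod_{l=1}^m\big(\mathbf 1\{i_l\in A\}-\mathbf 1\{i_l'\in A\}\big),\qquad v_a=\mathbb Eh_I(A)^2=\frac{2^m(a)_m(d-a)_m}{(d)_{2m}}\ge(4d)^{-m/2}.$$

Define $v_b$ likewise, and let $W(A,B)=\mathbb E_I[h_I(A)h_I(B)]/(v_av_b)$. We establish three properties.

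First, at most $2(Kd+ab)\le2d(K+4)$ ordered pairs of letters are separated by both $A$ and $B$. Since $(d)_{2m}\ge(d/2)^{2m}$,

$$|W|\le(32(K+4))^m.\tag{7}$$

Second, if some pair in $I'$ is disjoint from $I$, swapping its letters fixes $h_I$ and negates $h_{I'}$, so these functions are orthogonal. Every pair of a random $I'$ meets $I$ with probability at most $(8m/d)^m$. Bounding the Gram matrix by its absolute row sums gives $\mathbb E_I\langle f,h_I\rangle^2\le v_a(8m/d)^m\|f\|_2^2$ for every function $f(A)$. The same holds for $B$, so Cauchy–Schwarz gives

$$\big|\mathbb E[Wf(A)g(B)]\big|\le(16m/\sqrt d)^m\|f\|_2\|g\|_2.\tag{8}$$

Third, fix $I$ and condition on $h_I(A)h_I(B)\ne0$, an event of probability $v_av_b$. Independently and with equal probabilities, each pair contributes either one to $K$ with sign $+$, or zero with sign $-$. Therefore

$$\mathbb E[WK^\alpha]=2^{-m}\,\mathbb E\,\Delta^m\psi(K'),$$

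where $K'$ is the intersection size of independent uniform sets of sizes $a-m$ and $b-m$ among $d-2m$ letters. For large $d$, we have $\mathbb P(K'=0)\ge(1-a/(d-2m-b))^b\ge e^{-5}$. By Eq. (4), all values $\Delta^m\psi(j)$ have the same sign, and $|\Delta^m\psi(0)|\ge\mathrm{dist}(\alpha,\mathbb Z)^2m^{-m}$. Hence

$$1\preceq|\mathbb E[WP]|.\tag{9}$$

*Truncation.* Auerbach's lemma states that a finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. Applied to the column space of $Q$ in $L^1$, it gives

$$Q(A,B)=\sum_{i\le N}f_i(A)g_i(B),\qquad N\le d^{m/16},\quad\|f_i\|_1=1,\quad\|g_i\|_1\le\|Q\|_1 .$$

Let $R$ be the rectangle on which $\sum_i|f_i(A)|$ and $\sum_i|g_i(B)|$ are both at most $d^{m/8}$, and let $G=R\cap\{K\le m\log d\}$. Then $|Q|\le d^{m/4}$ on $R$, and Markov's inequality gives $\mathbb P(G^c)=O(d^{-m/16})$. Now expand

$$\mathbb E[WP]=\mathbb E[WQ\mathbf 1_R]-\mathbb E[WQ\mathbf 1_{R\setminus G}]+\mathbb E[W(P-Q)\mathbf 1_G]+\mathbb E[WP\mathbf 1_{G^c}].$$

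We bound the four terms in absolute value.

1. Restricted to their side of $R$, the $f_i$ have squared $L^2$ norms summing to at most $d^{m/4}$, and so do the $g_i$. By Eq. (8), the first term is $\preceq d^{-m/4}$.
2. By Eq. (7), the second is at most $d^{m/4}\|W\|_2\,\mathbb P(K>m\log d)^{1/2}\preceq d^{-m/4}$.
3. On $G$ we have $|W|\preceq1$, so the third is $\preceq\epsilon$.
4. The fourth is at most $\|WP\|_2\,\mathbb P(G^c)^{1/2}\preceq d^{-m/32}$.

With Eq. (9), this gives $1\le(\log d)^{Cm}(\epsilon+d^{-m/32})$. For large $d$ the second summand contributes at most $1/2$, and the lemma follows. ∎

*Proof of Proposition 6.* (a) Take $m=\lfloor\log d/(4C_1\log\log d)\rfloor$. For small enough $c$, every conditional block law of $q$ has rank at most $d^{m/16}$. By Lemma 4 it is at distance at least $d^{-1/4}$ from $p_\alpha$. Apply Lemma 3 with $L=d$.

(b) Take $m=\lceil4\log d/\log\log d\rceil$. Let $g$ be the polynomial of degree at most $m$ that equals $i^{\alpha/2}$ at $i=0,\dots,m$. Newton's formula gives, for all integers $i\ge0$,

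$$|g(i)|\le m^{\alpha/2}\sum_j2^j\binom ij=m^{\alpha/2}3^i .$$

By Eq. (2),

$$\mathbb E_u\big|g(K)^2-K^\alpha\big|\le\sum_{i>m}\frac{i^\alpha9^i}{i!}=d^{-4+o(1)}.$$

So the block distribution proportional to $u\cdot g(K)^2$ is within $d^{-3}$ of $p_\alpha$, and its $d$-fold product is within $1/d$ of $\pi_\alpha$.

Finally, $g(K)^2$ is a linear combination of the indicators that a set of at most $2m$ letters is absent. Each indicator is a product over positions, so the block distribution has rank at most $(d+1)^{2m}$. A cut splits at most one block, so the product has the same rank bound. ∎
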